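# A Short Proof of the Closed-Form Solution of Bilateral Tensor Low-Rank Representation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns the main theorem of Ding, Zhao, Yang, Zhou, and Ng on bilateral tensor low-rank representation (BTLRR), which describes all minimizers of the noiseless model. The known proofs, for tensors and for matrices, eliminate one variable, compute a subdifferential, and then apply block-matrix and trace inequalities. We show that a single trace inequality suffices, and we prove it directly from the singular value decomposition. The diagonal of the compressed constraint gives the optimal value, and the equality case gives every minimizer. The argument also removes the full-rank hypothesis of the theorem. In general the optimal value is the tensor average rank, which leads to a correction of the published relation between noisy BTLRR and tensor robust principal component analysis.

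**Key words.** bilateral tensor low-rank representation, latent low-rank representation, tensor nuclear norm, trace inequality, closed-form solution

**MSC codes.** 15A60, 15A69, 62H30, 90C25

## 1. Introduction

Low-rank representation (LRR) [4] clusters data by expressing the samples in terms of one another, with a coefficient matrix of least nuclear norm. To cope with a shortage of samples, latent LRR (LatLRR) [5] adds a second coefficient matrix that acts on the features. Ding et al. [2] carried this idea over to multidimensional images. For a data tensor $\mathcal X\in\mathbb R^{n_1\times n_2\times n_3}$, their noiseless BTLRR model is

$$
\min_{\mathcal Z,\mathcal L}\ \|\mathcal Z\|_*+\|\mathcal L\|_*\quad\text{s.t.}\quad \mathcal X=\mathcal X*\mathcal Z+\mathcal L*\mathcal X, \tag{1.1}
$$

where $\mathcal Z\in\mathbb R^{n_2\times n_2\times n_3}$ and $\mathcal L\in\mathbb R^{n_1\times n_1\times n_3}$. Their central result [2, Theorem 3.2] lists all solutions of (1.1). Its proof follows the matrix proof of Zhang, Lin, and Zhang [9] and passes through seven auxiliary statements, several of which rest on results from other papers.

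We keep both variables and take a trace at the outset. For a matrix $X=USV^H$ with $S$ positive diagonal, the constraint $X=XZ+LX$ implies

$$
S=S\,(V^HZV)+(U^HLU)\,S .
$$

Hence corresponding diagonal entries of $V^HZV$ and $U^HLU$ sum to one. This bounds the objective below by $\operatorname{rank}X$, and the case of equality determines $Z$ and $L$.

Our contributions are the following.

- We give a short, self-contained proof of [2, Theorem 3.2], in both directions. The theorem is restated as Theorem 3.1, and its entire proof is Appendix A.
- We deduce the solution set of (1.1) for every tensor, without the full-rank hypothesis.
- We give short treatments of the noisy and hidden-data models of [2]. The published statements for these models need a correction when Fourier slices can have different ranks.

Section 2 fixes notation and reviews earlier work. Section 3 states the results and compares the proofs, and section 4 concludes. The proofs are in the appendices.

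## 2. Notations and preliminaries

### 2.1. Notations

Calligraphic letters stand for real third-order tensors and italic capitals for complex matrices. We write $A^H$ for the conjugate transpose, $\|A\|_*$ for the sum of the singular values, and $\|a\|$ for the Euclidean norm of a vector. The relation $A\succeq0$ means that $A$ is Hermitian positive semidefinite, in which case $\|A\|_*=\operatorname{tr}A$. The sum of the absolute values of the entries of $\mathcal E$ is $\|\mathcal E\|_1$.

### 2.2. Preliminaries

We use the standard tensor algebra of [3, 6]. Apply the discrete Fourier transform to $\mathcal A$ along its third dimension, and let $\bar A$ be the block-diagonal matrix formed by the $n_3$ resulting frontal slices. The map $\mathcal A\mapsto\bar A$ is linear and injective. The tensor-tensor product, transpose, identity tensor, and tensor nuclear norm are characterized by

$$
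\mathcal A*\mathcal B\mapsto\bar A\bar B,\qquad \mathcal A^\top\mapsto\bar A^H,\qquad \mathcal I\mapsto I,\qquad \|\mathcal A\|_*=\frac1{n_3}\|\bar A\|_* . \tag{2.1}
$$

**Definition 2.1** (tubal rank and average rank [6]). *The tubal rank $\operatorname{rank}_t(\mathcal X)$ is the largest rank of a Fourier slice of $\mathcal X$. The average rank is $\operatorname{rank}_a(\mathcal X)=\operatorname{rank}(\bar X)/n_3$.*

**Definition 2.2** (skinny TSVD [3, 6]). *Let $r=\operatorname{rank}_t(\mathcal X)$. A skinny tensor singular value decomposition is a factorization $\mathcal X=\mathcal U*\mathcal S*\mathcal V^\top$ with $\mathcal S\in\mathbb R^{r\times r\times n_3}$, where $\bar U$ and $\bar V$ have orthonormal columns and $\bar S$ is diagonal and nonnegative.*

Thus $\operatorname{rank}_a(\mathcal X)\le\operatorname{rank}_t(\mathcal X)$, with equality exactly when $\bar S$ has full rank. In that case we say that $\mathcal X$ has *uniform rank*.

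### 2.3. Related works

**2.3.1. Matrix-based results.** A feasible unilateral problem $\min\{\|Z\|_*:X=AZ\}$ has the unique solution $A^\dagger X$ [4]; see [8] for other unitarily invariant norms. For $A=X$, Wei and Lin [7] obtained the optimal value by compressing $Z$ to the row space of $X$. We apply such a compression to both variables.

Zhang, Lin, and Zhang [9, Theorem 2] found all solutions of noiseless LatLRR, which is (1.1) with $n_3=1$. This is the closest earlier work. One of their tools is the inequality $\operatorname{tr}Y\le\|Y\|_*$ with its equality case [9, Lemma 4]. Our Lemma A.1 is a version of it for compressions, and both are instances of the classical duality between the nuclear and spectral norms. The reduction of noisy models to rank minimization appears in [7] for LRR and in [10] for LatLRR.

**2.3.2. Tensor-based results.** Lu et al. [6] developed the tensor nuclear norm and average rank for tensor robust principal component analysis (TRPCA). Zhou et al. [11] solved the unilateral tensor problem, and Ding et al. [2] combined that result with the method of [9]. Chen et al. [1] later proposed a variant of BTLRR with a data-adaptive transform. We know of no derivation of the solution set of (1.1) by a route other than that of [2, 9].

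## 3. Solutions of BTLRR

### 3.1. BTLRR for noiseless data

If $\mathcal X=0$, the only minimizer of (1.1) is $(0,0)$, so we assume $\mathcal X\ne0$ in this subsection. The following is [2, Theorem 3.2], together with the optimal value.

**Theorem 3.1.** *Let $\mathcal X=\mathcal U*\mathcal S*\mathcal V^\top$ be a skinny TSVD in which $\bar S$ has full rank, and let $r=\operatorname{rank}_t(\mathcal X)$. The optimal value of (1.1) is $r$. The minimizers are exactly the pairs*

$$
\mathcal Z=\mathcal V*\mathcal W*\mathcal V^\top,\qquad \mathcal L=\mathcal U*(\mathcal I-\mathcal W)*\mathcal U^\top, \tag{3.1}
$$

*where $\mathcal W\in\mathbb R^{r\times r\times n_3}$ satisfies*

(i) *$[\bar W]_{ij}=0$ whenever $[\bar S]_{ii}\ne[\bar S]_{jj}$;*

(ii) *$\bar W\succeq0$ and $I-\bar W\succeq0$.*

Appendix A contains the proof. Since $\bar S$ is diagonal, condition (i) says precisely that $\bar W\bar S=\bar S\bar W$.

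To drop the full-rank hypothesis, let $\bar J$ be obtained from $\bar S$ by replacing each positive entry by $1$. By interpolation, $\bar J$ is a real polynomial in $\bar S$, so it corresponds to a real tensor $\mathcal J$.

**Corollary 3.2.** *For any skinny TSVD $\mathcal X=\mathcal U*\mathcal S*\mathcal V^\top$, the optimal value of (1.1) is $\operatorname{rank}_a(\mathcal X)$. The minimizers are exactly the pairs*

$$
\mathcal Z=\mathcal V*\mathcal W*\mathcal V^\top,\qquad \mathcal L=\mathcal U*(\mathcal J-\mathcal W)*\mathcal U^\top
$$

*with $\bar W\bar S=\bar S\bar W$ and $0\preceq\bar W\preceq\bar J$.*

This is proved in Appendix B.

### 3.2. BTLRR for noisy data

For $\lambda>0$, the noisy model of [2] is

$$
\min_{\mathcal Z,\mathcal L,\mathcal E}\ \|\mathcal Z\|_*+\|\mathcal L\|_*+\lambda\|\mathcal E\|_1\quad\text{s.t.}\quad \mathcal X-\mathcal E=(\mathcal X-\mathcal E)*\mathcal Z+\mathcal L*(\mathcal X-\mathcal E). \tag{3.2}
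$$

Define

$$
f_a(\mathcal E)=\operatorname{rank}_a(\mathcal X-\mathcal E)+\lambda\|\mathcal E\|_1,\qquad f_t(\mathcal E)=\operatorname{rank}_t(\mathcal X-\mathcal E)+\lambda\|\mathcal E\|_1 .
$$

The TRPCA problem as formulated in [2, (2.1)] is the minimization of $f_t$.

**Corollary 3.3.** *A triple $(\mathcal Z,\mathcal L,\mathcal E)$ solves (3.2) if and only if $\mathcal E$ minimizes $f_a$ and $(\mathcal Z,\mathcal L)$ solves (1.1) for the data $\mathcal X-\mathcal E$.*

*Suppose moreover that $\mathcal X-\mathcal E_0$ has uniform rank for some minimizer $\mathcal E_0$ of $f_a$. Then the minimizers of $f_t$ are exactly those minimizers $\mathcal E$ of $f_a$ for which $\mathcal X-\mathcal E$ has uniform rank.*

The proof is in Appendix C. In [2, Theorem 3.3], the correspondence between (3.2) and $f_t$ is asserted when uniform rank holds at a minimizer of $f_t$. That hypothesis is not sufficient.

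*Example* 3.4. Let $n_1=n_2=1$ and $n_3=2$, so that a tensor is a tube $(x_1,x_2)$ with Fourier slices $x_1\pm x_2$. Take $\mathcal X=(2,1)$ and $\lambda=2/5$. Then $f_t(0)=1$, $f_t(\mathcal X)=6/5$, and $f_t>1$ elsewhere. So $\mathcal E=0$ is the only minimizer of $f_t$, and $\bar X=\operatorname{diag}(3,1)$ has full rank. However,

$$
f_a\big((1,0)\big)=\tfrac12+\tfrac25<1=f_a(0).
$$

Hence no solution of (3.2) has $\mathcal E=0$, contrary to [2, Theorem 3.3].

### 3.3. Hidden tensor data

Model (1.1) is motivated in [2] by a unilateral problem whose dictionary contains both observed samples $\mathcal X_O$ and hidden samples $\mathcal X_H$. Its solution is a case of the formula in [4, 11]. For completeness, Appendix D gives a direct proof.

**Proposition 3.5.** *Let $\mathcal X_O\neq0$, and let $[\mathcal X_O,\mathcal X_H]=\mathcal U*\mathcal S*\mathcal V^\top$ be a skinny TSVD. Partition $\mathcal V=[\mathcal V_O;\mathcal V_H]$ accordingly, and define $\mathcal J$ from $\mathcal S$ as above. The unique minimizer of $\|\mathcal Z\|_*$ subject to $\mathcal X_O=[\mathcal X_O,\mathcal X_H]*\mathcal Z$ is $\mathcal Z_0=\mathcal V*\mathcal J*\mathcal V_O^\top$.*

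When $\bar S$ has full rank, $\mathcal J=\mathcal I$ and this is the formula of [2, Theorem 3.1]. In general the factor $\mathcal J$ is needed. For the tubes $\mathcal X_O=(1,1)$ and $\mathcal X_H=0$, one may take $\mathcal U=\mathcal I$ and $\mathcal V=[\mathcal I;0]$, while $\mathcal J=(\frac12,\frac12)\ne\mathcal I$.

### 3.4. Interpretation of the proof

The table compares the two proofs of Theorem 3.1. Its middle column uses the numbering of [2].

| Task | Proof in [2], following [9] | Present proof |
|---|---|---|
| Eliminate $\mathcal L$ and later restore it | Solution of the unilateral problem (Lemma A.1) and a closing comparison | Not needed |
| Find the optimal value | Subdifferential of the nuclear norm at a chosen point (Lemma B.4) | Diagonal of (A.2) and the trace inequality |
| Show $\mathcal Z=\mathcal V*\mathcal W*\mathcal V^\top$ | Block inequalities and an orthogonal completion (Lemma B.1, Proposition B.2, Lemma B.5) | Equality case of that inequality |
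| Prove (ii) | Trace inequality based on [9] (Lemmas B.3 and B.6) | The same equality case |
| Prove (i) | Symmetry of $\bar S(I-\bar W)\bar S^{-1}$ (Lemma B.6) | (A.2) and its adjoint |

A trace computation and a symmetry argument thus already occur in [2, Lemma B.6], after the first three tasks have been carried out by other means. The new point is to apply the trace inequality to the original pair $(\mathcal Z,\mathcal L)$, in a form whose equality case also controls row and column spaces. The separate tools for those three tasks then become unnecessary.

## 4. Conclusion

The solution set of noiseless BTLRR, and with it that of LatLRR, follows from one trace inequality and its equality case. The same argument covers tensors whose Fourier slices have different ranks. It also identifies the average rank as the quantity that governs the noisy model.

## Appendix A. Proof of Theorem 3.1

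We begin with the trace inequality.

**Lemma A.1.** *Let $Y\in\mathbb C^{n\times n}$, let $Q\in\mathbb C^{n\times m}$ have orthonormal columns, and put $C=Q^HYQ$. Then $\operatorname{Re}\operatorname{tr}C\le\|Y\|_*$. If equality holds, then $C\succeq0$ and $Y=QCQ^H$.*

*Proof.* Let $P=QQ^H$, an orthogonal projector. Take a singular value decomposition $Y=\sum_i\sigma_ia_ib_i^H$ with $\sigma_i>0$ and unit vectors $a_i,b_i$. We have $\operatorname{tr}C=\sum_i\sigma_i\,b_i^HPa_i$ and $\|a_i-Pa_i\|^2=1-\|Pa_i\|^2$. Expanding $\|b_i-Pa_i\|^2$ therefore gives

$$
\|Y\|_*-\operatorname{Re}\operatorname{tr}C=\frac12\sum_i\sigma_i\Big(\|a_i-Pa_i\|^2+\|b_i-Pa_i\|^2\Big)\ge0 .
$$

Equality forces $a_i=Pa_i=b_i$ for all $i$. Then $Y=\sum_i\sigma_ia_ia_i^H\succeq0$, so $C\succeq0$, and $Y=PYP=QCQ^H$. ∎

Next we solve the matrix problem.

**Proposition A.2.** *Let $X=USV^H$, where $U$ and $V$ each have $m$ orthonormal columns and $S=\operatorname{diag}(s_1,\dots,s_m)$ with all $s_i>0$.*

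(a) *If $X=XZ+LX$, then $\|Z\|_*+\|L\|_*\ge m$.*

(b) *If equality holds in* (a)*, then $W=V^HZV$ satisfies*

$$
Z=VWV^H,\qquad L=U(I-W)U^H,\qquad WS=SW,\qquad 0\preceq W\preceq I. \tag{A.1}
$$

(c) *If (A.1) holds for some $W$, then $X=XZ+LX$ and $\|Z\|_*+\|L\|_*=m$.*

*Proof.* (a) Put $W=V^HZV$ and $M=U^HLU$. Multiplying the constraint by $U^H$ on the left and by $V$ on the right gives

$$
S(I-W)=MS. \tag{A.2}
$$

Comparing diagonal entries gives $[W]_{ii}+[M]_{ii}=1$ for each $i$. By Lemma A.1,

$$
m=\operatorname{Re}\operatorname{tr}W+\operatorname{Re}\operatorname{tr}M\le\|Z\|_*+\|L\|_* .
$$

(b) Both applications of the lemma are now equalities. Hence $Z=VWV^H$, $L=UMU^H$, and $W,M\succeq0$. In particular $W$ and $M$ are Hermitian, so the adjoint of (A.2) is $(I-W)S=SM$. Adding this to (A.2) shows that $D=I-W-M$ satisfies $SD+DS=0$, that is,

$$
(s_i+s_j)[D]_{ij}=0\quad\text{for all }i,j .
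$$

Thus $M=I-W$, and (A.2) becomes $SW=WS$. This proves (A.1).

(c) We have $XZ+LX=U\big(SW+(I-W)S\big)V^H=X$. Since $Z,L\succeq0$, their nuclear norms add up to $\operatorname{tr}W+\operatorname{tr}(I-W)=m$. ∎

*Proof of Theorem 3.1.* Apply Proposition A.2 to $\bar X=\bar U\bar S\bar V^H$, with $m=rn_3$, and use (2.1). By (a), every feasible pair has objective value at least $r$. By (c), every pair (3.1) satisfying (i) and (ii) is feasible with value $r$. Such pairs exist, for instance with $\mathcal W=0$, so the optimal value is $r$.

Conversely, if $(\mathcal Z,\mathcal L)$ is a minimizer, then (b) applies to $(\bar Z,\bar L)$. The matrix $\bar V^H\bar Z\bar V$ in (b) is $\bar W$ for the real tensor $\mathcal W=\mathcal V^\top*\mathcal Z*\mathcal V$. Since $\mathcal A\mapsto\bar A$ is injective, (A.1) gives (3.1), (i), and (ii). ∎

## Appendix B. Proof of Corollary 3.2

*Proof.* We discard the zero singular values. Let $R$ consist of the columns of the identity matrix whose indices $i$ satisfy $[\bar S]_{ii}>0$. Then $R^HR=I$ and $RR^H=\bar J$. Proposition A.2 applies to $\bar X$ with

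$$
U=\bar UR,\qquad V=\bar VR,\qquad S=R^H\bar SR,\qquad m=n_3\operatorname{rank}_a(\mathcal X).
$$

A positive semidefinite matrix with a zero diagonal entry vanishes on the corresponding row and column. Hence $W\mapsto W'=RWR^H$ is a bijection from $\{0\preceq W\preceq I\}$ onto $\{0\preceq W'\preceq\bar J\}$. Since $\bar S=RSR^H$, conditions (A.1) for $(\bar Z,\bar L)$ become

$$
\bar Z=\bar VW'\bar V^H,\qquad \bar L=\bar U(\bar J-W')\bar U^H,\qquad W'\bar S=\bar SW',\qquad 0\preceq W'\preceq\bar J .
$$

By (a) and (c), all pairs listed in the corollary, including the one with $\mathcal W=0$, are minimizers with value $m/n_3$. By (b), every minimizer satisfies the displayed conditions with $W'=\bar J\bar V^H\bar Z\bar V\bar J$. This matrix corresponds to the real tensor $\mathcal W=\mathcal J*\mathcal V^\top*\mathcal Z*\mathcal V*\mathcal J$. ∎

## Appendix C. Proof of Corollary 3.3

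*Proof.* Fix $\mathcal E$. By Corollary 3.2, or trivially if $\mathcal E=\mathcal X$, the minimum in (3.2) over $(\mathcal Z,\mathcal L)$ is attained and equals $f_a(\mathcal E)$. This gives the first assertion.

For the second, note that $f_a(\mathcal E)\le f_t(\mathcal E)$, with equality exactly when $\mathcal X-\mathcal E$ has uniform rank. The hypothesis on $\mathcal E_0$ therefore gives $\min f_t=\min f_a$. So $\mathcal E$ minimizes $f_t$ if and only if $f_t(\mathcal E)=f_a(\mathcal E)=\min f_a$. ∎

## Appendix D. Proof of Proposition 3.5

*Proof.* Let $P=\bar V\bar J\bar V^H$, an orthogonal projector. Since $\bar X_O=\bar U\bar S\bar V_O^H$, the constraint is equivalent to $\bar J\bar V^H\bar Z=\bar J\bar V_O^H$, and hence to $P\bar Z=\bar Z_0$. In particular $\mathcal Z_0$ is feasible.

Let $\mathcal Z$ be feasible, and take a singular value decomposition $\bar Z=\sum_i\sigma_ia_ib_i^H$ with $\sigma_i>0$. The triangle inequality gives

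$$
\|\bar Z_0\|_*=\|P\bar Z\|_*\le\sum_i\sigma_i\|Pa_i\|\le\|\bar Z\|_* .
$$

Equality forces $Pa_i=a_i$ for all $i$, and then $\bar Z=P\bar Z=\bar Z_0$. ∎

## References

[1] H. Chen, X. Wang, X. Xiu, and W. Liu, *Data-Adaptive Transformed Bilateral Tensor Low-Rank Representation for Clustering*, preprint, arXiv:2510.20077, 2025.

[2] M. Ding, X.-L. Zhao, J.-H. Yang, Z. Zhou, and M. K. Ng, *Bilateral tensor low-rank representation for insufficient observed samples in multidimensional image clustering and recovery*, SIAM J. Imaging Sci., 18 (2025), pp. 20–59.

[3] M. E. Kilmer and C. D. Martin, *Factorization strategies for third-order tensors*, Linear Algebra Appl., 435 (2011), pp. 641–658.

[4] G. Liu, Z. Lin, S. Yan, J. Sun, Y. Yu, and Y. Ma, *Robust recovery of subspace structures by low-rank representation*, IEEE Trans. Pattern Anal. Mach. Intell., 35 (2013), pp. 171–184.

[5] G. Liu and S. Yan, *Latent low-rank representation for subspace segmentation and feature extraction*, in Proceedings of the IEEE International Conference on Computer Vision, 2011, pp. 1615–1622.

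[6] C. Lu, J. Feng, Y. Chen, W. Liu, Z. Lin, and S. Yan, *Tensor robust principal component analysis with a new tensor nuclear norm*, IEEE Trans. Pattern Anal. Mach. Intell., 42 (2020), pp. 925–938.

[7] S. Wei and Z. Lin, *Analysis and Improvement of Low Rank Representation for Subspace Segmentation*, preprint, arXiv:1107.1561, 2011.

[8] Y.-L. Yu and D. Schuurmans, *Rank/Norm Regularization with Closed-Form Solutions: Application to Subspace Clustering*, preprint, arXiv:1202.3772, 2012.

[9] H. Zhang, Z. Lin, and C. Zhang, *A counterexample for the validity of using nuclear norm as a convex surrogate of rank*, in Machine Learning and Knowledge Discovery in Databases, Springer, Heidelberg, 2013, pp. 226–241; arXiv:1304.6233.

[10] H. Zhang, Z. Lin, C. Zhang, and J. Gao, *Relations among some low-rank subspace recovery models*, Neural Comput., 27 (2015), pp. 1915–1950; arXiv:1412.2196.

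[11] P. Zhou, C. Lu, J. Feng, Z. Lin, and S. Yan, *Tensor low-rank representation for data recovery and clustering*, IEEE Trans. Pattern Anal. Mach. Intell., 43 (2021), pp. 1718–1732.
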